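# On the Worst-Case Capacity of Deep Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz generators with Gaussian or log-concave latent variables produce light-tailed samples. We determine how much more can be said against them. Let the target be any distribution on a compact set $K\subset\mathbb R^p$ with diameter $D$ and Gaussian width $w$. With Gaussian latent variables and Lipschitz constant $L$, the worst-case overlap between the target and the best generator lies between two absolute powers of the reciprocal Wills functional of $K/L$. In particular, a Lipschitz constant of order $w/\varepsilon$ is necessary and sufficient for total variation error $\varepsilon$. For the best isotropic log-concave latent distribution in dimension $d\ge Cp^2$, the necessary and sufficient order is
$$\varepsilon^{-1}\{D+w/\sqrt{\log d}\},$$
and independent Laplace variables attain it. Thus log-concave latent variables outperform Gaussian ones even on bounded targets, but by a factor of order at most $\sqrt{\log d}$. The Gaussian lower bounds also cover strongly log-concave latent variables, positively curved manifolds and diffusion models.

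**Keywords:** generative adversarial networks, diffusion models, Gaussian width, Wills functional, optimal transport, isoperimetric inequalities

## 1. Introduction

A deep generative model samples from a target $\pi$ on $\mathbb R^p$ by applying a neural network $f$ to a latent vector $z\in\mathbb R^d$. The user must choose the law of $z$, the dimension $d$, and how large to let the Lipschitz constant of $f$ become. These choices determine which targets are within reach.

Tam & Dunson (2025) studied this question through concentration of measure. They showed that $f(z)$ is sub-Gaussian when $z$ is Gaussian, strongly log-concave or uniform on a positively curved manifold, and that the same holds for diffusion samplers. For log-concave $z$, the output is sub-exponential. Their bounds are essentially free of $d$, and they distinguish the latent families only by their tails.

These results leave two questions. Is the tail obstruction the strongest one available? Do the latent family and the latent dimension matter when the target is bounded, as images are?

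We answer both with matching lower bounds and constructions. First, we identify the worst-case error of Gaussian generators on every compact set and at every Lipschitz constant. Second, we find the Lipschitz constant needed with the best log-concave latent distribution of a given dimension. Third, we transfer the Gaussian lower bounds to the remaining models above. All bounds are non-asymptotic and all constants are absolute.

The unit ball shows what changes. Every target on it obeys the tail bounds of Tam & Dunson with an absolute constant. Nevertheless, Gaussian generators need a Lipschitz constant of order $\sqrt p$ in the worst case, however large $d$ is. The best log-concave latent variables need order $1+\sqrt{p/\log d}$. They can therefore remove the dependence on $p$, but only when $d$ is exponential in $p$.

### 1.1 Related work

The closest results concern separated modes. Tanielian et al. (2020) used Gaussian isoperimetry to bound the mass that a generator can place on $m$ modes. Salmona et al. (2022) derived total variation lower bounds from a single separating set. Issenhuth et al. (2023) considered balanced generators with $m\le d$ modes, under a geometric assumption. They placed the optimal off-support mass between the orders $D_{\min}\sqrt{\log m}/L$ and $D_{\max}\sqrt{m\log m}/L$, where $D_{\min}$ and $D_{\max}$ are the extreme distances between modes. Tam et al. (2026) obtained Jacobian bounds from two separated regions, including for log-concave latent variables. These lower bounds each use one scale of separation. Ours combine all scales, which is what allows them to be matched on every compact set.

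Several of our tools come from elsewhere. Separated trees and the partitioning argument of Lemma 3 are due to Talagrand (1987, 2021). Mourtada (2023) characterized the Wills functional by covering numbers and local widths, and we use the same decomposition. Eldan & Lehec (2014) compared norms of log-concave and Gaussian vectors by stochastic localization, and Mikulincer & Shenfeld (2024) bounded the average derivative of a transport map between the two. Lemma 6 applies this idea to the flow of Kim & Milman (2012). Our Laplace construction is related to the Gumbel-softmax relaxation (Jang et al., 2017; Maddison et al., 2017) and uses block-sparse codewords as in Joseph & Barron (2012).

## 2. Preliminaries

### 2.1 Generators and their error

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The standard Gaussian measure and density on $\mathbb R^d$ are $\gamma_d$ and $\varphi_d$, and $g$ is a standard Gaussian vector. We put $\varphi=\varphi_1$ and let $\Phi$ be its distribution function. The letters $c,C$ denote positive absolute constants that may change between lines, and $\asymp$ means equality up to such constants. The law of $f(z)$ for $z\sim P$ is $f_\#P$.

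**Definition 1 (Worst-case error).** For a latent distribution $P$ on $\mathbb R^d$ and a nonempty compact $K\subset\mathbb R^p$, let
$$\operatorname{err}_P(K,L)=\sup_{\pi:\,\pi(K)=1}\ \inf_{f:\,\operatorname{Lip}(f)\le L}\operatorname{TV}(\pi,f_\#P),$$
$$L_P(K,\varepsilon)=\inf\{L>0:\operatorname{err}_P(K,L)\le\varepsilon\}.$$

We call $1-\operatorname{TV}(\pi,\mu)$ the *overlap* of $\pi$ and $\mu$. It is the largest mass of a measure dominated by both.

**Remark 1.** Finite networks are Lipschitz, so our lower bounds apply to them. For finitely supported targets, our constructions are piecewise affine, provided the extension in Section B.4 is taken from Brehm (1981). They are then finite rectified linear networks (Arora et al., 2018). A general target can first be rounded to an arbitrarily fine net of $K$, and the bounds do not depend on the resolution.

Write $A^r$ for the open $r$-neighbourhood of $A$. Let $\mathcal I(L)$ be the class of distributions $\mu$ on $\mathbb R^p$ such that
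$$\mu(A^r)\ge\Phi[\Phi^{-1}\{\mu(A)\}+r/L]\qquad(A\text{ Borel},\ r>0).\tag{1}$$
It contains every $L$-Lipschitz image of every $\gamma_d$ (Borell, 1975; Sudakov & Tsirelson, 1978).

### 2.2 Gaussian width and the Wills functional

Let $D$ be the diameter of $K$. Its Gaussian width and Wills functional are
$$w(K)=E\max_{x\in K}x^Tg,\qquad W(K)=\int\max_{x\in K}\varphi_p(y-x)\,dy=E\exp\max_{x\in K}\Big(x^Tg-\frac{|x|^2}2\Big).$$
Both are translation invariant and monotone, and each equals its supremum over finite subsets. Also, $W$ is subadditive under unions. Two points at distance $D$ have $w=\varphi(0)D$ and $W=2\Phi(D/2)$. If $K$ lies in a ball of radius $R$, then
$$w(K)-R^2/2\le\log W(K)\le w(K).\tag{2}$$
The first inequality is Jensen's, and the second is due to McMullen (1991) and Vitale (1996).

## 3. Isoperimetry, Transport and Capacity of Deep Generative Models

We begin with the Gaussian case.

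**Theorem 1 (Capacity with Gaussian latent variables).** *Let $K\subset\mathbb R^p$ be compact and let $L>0$.*

*(i) For every $\pi$ on $K$ there is an $L$-Lipschitz $f:\mathbb R^p\to\mathbb R^p$ with*
$$1-\operatorname{TV}(\pi,f_\#\gamma_p)\ge W(K/L)^{-C}.$$

*(ii) There is a $\pi$ on $K$ such that, for every $\mu\in\mathcal I(L)$,*
$$1-\operatorname{TV}(\pi,\mu)\le W(K/L)^{-c}.$$

*Hence $-\log\{1-\operatorname{err}_{\gamma_d}(K,L)\}\asymp\log W(K/L)$ for all $d\ge p$.*

The theorem covers small errors and errors exponentially close to one. For small errors it takes a simpler form.

**Corollary 1.** *Let $0<\varepsilon\le1/4$. If $\inf_{\mu\in\mathcal I(L)}\operatorname{TV}(\pi,\mu)\le\varepsilon$ for every $\pi$ on $K$, then $L\ge cw(K)/\varepsilon$. Conversely, $\operatorname{err}_{\gamma_p}(K,L)\le w(K)/L$, and the constant one is best possible. Hence*
$$L_{\gamma_d}(K,\varepsilon)\asymp w(K)/\varepsilon\qquad(d\ge p).$$

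Gaussian latent dimensions beyond $p$ therefore do not change the worst-case order. Log-concave latent variables behave differently. We fix their scale by requiring isotropy, that is, mean zero and identity covariance.

**Theorem 2 (Capacity with log-concave latent variables).** *Let $K\subset\mathbb R^p$ be compact, $d\ge2$ and $0<\varepsilon\le1/4$.*

*(i) Every isotropic log-concave distribution $P$ on $\mathbb R^d$ satisfies*
$$L_P(K,\varepsilon)\ge\frac c\varepsilon\Big\{D+\frac{w(K)}{\sqrt{\log d}}\Big\}.$$

*(ii) If $d\ge Cp^2$ and $P$ has independent Laplace coordinates of mean zero and variance one, then*
$$L_P(K,\varepsilon)\le\frac C\varepsilon\Big\{D+\frac{w(K)}{\sqrt{\log d}}\Big\}.$$

For $d\ge Cp^2$, a single latent distribution is thus optimal up to a constant in the whole log-concave family, simultaneously for all $K$ and $\varepsilon$.

The factor $\sqrt{\log d}$ has a simple source. Shifting a Laplace density costs the $\ell_1$ norm of the shift. A unit vector with $k$ equal nonzero entries has $\ell_1$ norm $\sqrt k$, while its support can encode about $k\log d$ nats. Part (i) says that no dependence between the coordinates can improve on this.

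**Remark 2.** Part (i) uses results from the preprints of Letwin (2026) and Bizeul et al. (2026), stated in Section A. With only the earlier bound of Klartag (2023), the same proof gives part (i) with a further factor $\sqrt{\log d}$ in the denominator. No other result here uses these preprints.

**Remark 3.** The lower bounds involving $w$ and $W$ do not rely on atoms. Lemmas 4 and 5 also apply to smooth densities supported in an arbitrarily small neighbourhood of $K$.

Strong log-concavity brings back the Gaussian behaviour. An $L$-Lipschitz image of an $\alpha$-strongly log-concave vector belongs to $\mathcal I(L/\sqrt\alpha)$ (Bakry & Ledoux, 1996). Theorem 1(ii) and the lower bound of Corollary 1 therefore apply with $L/\sqrt\alpha$ in place of $L$, and Gaussian vectors attain them.

### 3.1 Manifold setting

Let $z$ be uniform on a compact connected manifold with Ricci curvature at least $\lambda>0$, embedded in Euclidean space by an $L_0$-Lipschitz map. By Bakry & Ledoux (1996), the output of an $L$-Lipschitz network belongs to $\mathcal I(LL_0/\sqrt\lambda)$. This gives the following.

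**Corollary 2 (Capacity with latent variables on a manifold).** *Some target on $K$ has overlap at most $W\{\sqrt\lambda K/(LL_0)\}^{-c}$ with every such model. Worst-case error $\varepsilon\le1/4$ requires $LL_0/\sqrt\lambda\ge cw(K)/\varepsilon$.*

These bounds are sharp over the class of such manifolds. The $n$-sphere of radius $\sqrt{n-1}$ has $\lambda=1$, and its first $p$ coordinates converge to $\gamma_p$ in total variation (Diaconis & Freedman, 1987).

## 4. Diffusion Models

The output of a $T$-step denoising diffusion sampler is a Lipschitz function of its initial state and injected noise, which together form a standard Gaussian vector (Salmona et al., 2022; Tam & Dunson, 2025). The Lipschitz constant is at most the product of the stepwise constants $L_1,\ldots,L_T$ of Tam & Dunson. The output law therefore lies in $\mathcal I(\prod_\tau L_\tau)$.

**Corollary 3 (Capacity of diffusion models).** *For each $L$, some target on $K$ has overlap at most $W(K/L)^{-c}$ with every such sampler satisfying $\prod_\tau L_\tau\le L$, whatever the number of steps. Worst-case error $\varepsilon\le1/4$ requires $L\ge cw(K)/\varepsilon$.*

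By Theorem 1(i), a one-step generator with the same overall Lipschitz constant matches this bound, up to the constant in the exponent.

## 5. Illustrations

The table gives the order of $\varepsilon L_P(K,\varepsilon)$ for three supports.

| Support $K$ | Gaussian, $d\ge p$ | Best log-concave, $d\ge Cp^2$ |
|---|---|---|
| $p$ modes at mutual distance one | $\sqrt{\log p}$ | $1$ |
| Unit ball | $\sqrt p$ | $1+\sqrt{p/\log d}$ |
| Cube $[0,1]^p$ | $p$ | $\sqrt p+p/\sqrt{\log d}$ |

Below the Gaussian threshold the failure is severe. For the unit ball and $L\ge1$, inequality (2) gives $\sqrt p/(4L)\le\log W(K/L)\le\sqrt p/L$. The worst-case overlap then lies between $e^{-C\sqrt p/L}$ and $e^{-c\sqrt p/L}$.

Our construction also applies to unbounded targets.

**Proposition 1.** *If $\int|x|^2d\pi\le1$, then $\operatorname{TV}(\pi,f_\#\gamma_p)\le(1+\sqrt p)/L$ for some $L$-Lipschitz $f$.*

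This class contains targets with polynomial tails, yet it needs the same order of Lipschitz constant as the unit ball. Under a second moment bound, heavy tails do not affect the worst-case order in total variation.

## 6. Discussion

Tail bounds show that Lipschitz generators are not universal. The results above give the strongest worst-case form of that conclusion in total variation, up to absolute constants. They also show that a dimension-free tail bound does not imply dimension-free capacity.

Three limitations remain. We control the Lipschitz constant of the generator, but not its size or the difficulty of training it. A particular target can be much easier than the worst one on its support. Finally, Theorem 2 is sharp for $d\ge Cp^2$, and we have not determined the best log-concave latent distribution when $d$ is close to $p$.

# Supplementary material

## A. Preliminaries on Transport, Chaining and Log-concavity

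**Gaussian isoperimetry.** Let $I=\varphi\circ\Phi^{-1}$. Inequality (1) and the coarea formula give, for locally Lipschitz $\zeta:\mathbb R^d\to[0,1]$,
$$\int|\nabla\zeta|\,d\gamma_d\ge\int_0^1I\{\gamma_d(\zeta>t)\}\,dt.\tag{3}$$
We also use the standard estimate
$$I(t)\ge ct\sqrt{\log(e/t)}\qquad(0<t\le5/6),\tag{4}$$
whose right side is increasing in $t$.

**Monotone transport.** If $P$ has a positive density on $\mathbb R^n$, every distribution on $\mathbb R^n$ equals $(\nabla\psi)_\#P$ for some finite convex $\psi$ (McCann, 1995). Given $L>0$, each $u\in\mathbb R^n$ has a unique decomposition
$$u=J(u)+f(u)/L,\qquad f(u)\in\partial\psi\{J(u)\}.\tag{5}$$
Here $J$ is $1$-Lipschitz, and $f$ is the $L$-Lipschitz gradient of a convex function (Moreau, 1965).

**Majorizing measure theorem** (Talagrand, 1987, 2021). For compact $K$ there are sets $K_n\subset K$ of at most $2^{2^n}$ points such that
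$$\sup_{x\in K}\sum_{n\ge1}2^{n/2}\operatorname{dist}(x,K_n)\le Cw(K).\tag{6}$$

**Log-concave vectors.** Let $\kappa_d$ be the supremum of the Hilbert–Schmidt norm of $E\{(\theta^Tz)zz^T\}$ over unit vectors $\theta$ and isotropic log-concave $z\in\mathbb R^d$. Exponential coordinates show that $\kappa_d\ge2$. For such $z$ and an independent $g$, put $\Sigma(s,u)=\operatorname{cov}(z\mid sz+g=u)$. Lemma 5.2 of Klartag & Lehec (2022), with their time $t=s^2$, gives
$$\Pr\{\|\Sigma(s,sz+g)\|>2\}\le\exp\{-1/(Cs^2)\}\qquad\text{if }s^2\le(C\kappa_d^2\log d)^{-1}.\tag{7}$$
Letwin (2026, proof of Theorem 1.1) shows that $\kappa_d\le2\sqrt2$.

The Cheeger constant $\Psi_P$ is the infimum of the boundary measure of $A$ divided by $\min\{P(A),1-P(A)\}$. The Kannan–Lovász–Simonovits bound, proved in Bizeul et al. (2026), states that $\Psi_P\ge c$ for isotropic log-concave $P$. Klartag (2023) gives $\Psi_P\ge c/\sqrt{\log d}$, which implies $\kappa_d\le C\sqrt{\log d}$.

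## B. Proofs

### B.1 A regularized transport map

**Lemma 1.** *Let $z\sim P$ have a positive density $\rho$ on $\mathbb R^n$, and let $X=\nabla\psi(z)$ have law $\pi$, with $\psi$ convex. The map $f$ in (5) satisfies*
$$1-\operatorname{TV}(\pi,f_\#P)\ge E\min\{1,\rho(z+X/L)/\rho(z)\}.$$

*Proof.* Where $\psi$ is differentiable, put $S(y)=y+\nabla\psi(y)/L$. Then $J\{S(y)\}=y$ and $f\{S(y)\}=\nabla\psi(y)$. For Borel $B$ we have $S^{-1}(B)\subset J(B)$. Since $J$ is $1$-Lipschitz, the volume of $S^{-1}(B)$ is at most that of $B$. Hence, for every Borel $A$,
$$f_\#P(A)=\int1_A\{f(u)\}\rho(u)\,du\ge\int1_A\{\nabla\psi(y)\}\rho\{S(y)\}\,dy.$$
So both $f_\#P$ and $\pi$ dominate the image under $\nabla\psi$ of the measure with density $\min(\rho,\rho\circ S)$. ∎

*Proof of Proposition 1.* For $\rho=\varphi_p$ the ratio in Lemma 1 is $e^{-a-b^2/2}$, with $a=g^TX/L$ and $b=|X|/L$. Since $1-\min(1,e^{-a-b^2/2})\le|a|+b$, the Cauchy–Schwarz inequality finishes the proof. ∎

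**Lemma 2.** *If $\pi$ is supported on a compact $A\subset\mathbb R^p$ of diameter $\Delta$, then some $L$-Lipschitz $f$ satisfies*
$$1-\operatorname{TV}(\pi,f_\#\gamma_p)\ge\max\Big[1-\frac{w(A)}L,\ \exp\Big\{-\frac{w(A)}L-\frac{\Delta^2}{2L^2}\Big\}\Big].$$

*Proof.* All subgradients of $\psi$ lie in the convex hull of $A$. Translate $\pi$ so that $0\in\partial\psi(0)$. Then $|\nabla\psi|\le\Delta$, and $y^T\nabla\psi(y)\ge0$ by monotonicity. Thus $\varphi_p\circ S\le\varphi_p$, and by Lemma 1 the overlap is at least
$$Q=\int\varphi_p\{S(y)\}\,dy=E\exp\{-g^TX/L-|X|^2/(2L^2)\}.$$
Jensen's inequality gives the second bound.

For the first, note that $J^{-1}(y)=\{S(y)\}$ for almost every $y$. Almost everywhere, the Jacobian $\nabla f/L$ is symmetric with eigenvalues in $[0,1]$. The area formula for $J$ and Gaussian integration by parts give
$$Q=E\det\{\mathrm{Id}-\nabla f(g)/L\}\ge1-E\operatorname{tr}\nabla f(g)/L=1-E\{g^Tf(g)\}/L.$$
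Since $f$ takes values in the convex hull of $A$, the last expectation is at most $w(A)$. ∎

### B.2 Separated trees

A *separated tree* in $K$ is a finite rooted tree whose leaves are distinct points of $K$. We identify a node with the set of leaves below it. Each internal node $A$ has $m_A\ge2$ children and a scale $s_A>0$. Distinct children of $A$ are at distance at least $s_A$, and every internal child $B$ has $s_B\le s_A/2$.

The *value* and the *truncated value* of the tree are
$$v=\min_x\sum_{A\ni x}s_A\sqrt{\log m_A},\qquad\bar v=\min_x\sum_{A\ni x}\min\big(s_A\sqrt{\log m_A},\ \log m_A\big).$$
Here $x$ ranges over leaves and $A$ over internal nodes. A single leaf has value zero.

For a tree with at least two leaves, let $O_x$ be the open ball of radius $\min_As_A/4$ around the leaf $x$. A *tree target* is any distribution that gives each $O_x$ the mass $\pi_x=\prod_{A\ni x}m_A^{-1}$. One example is $\sum_x\pi_x\delta_x$, which is supported on $K$.

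**Lemma 3 (Talagrand).** *Every finite $F\subset\mathbb R^p$ contains a separated tree with $v\ge cw(F)$.*

*Proof.* For nonempty $B\subset F$, let $V(B)$ be the supremum of the values of trees in $B$. Suppose that $t_1,\ldots,t_\ell$ are pairwise more than $r$ apart, and that each nonempty $B_i\subset B$ lies within $r/8$ of $t_i$. Trees in $B_i$ have scales at most $r/4$, so they can be joined under a root of scale $r/2$. Hence
$$V(B)\ge(r/2)\sqrt{\log\ell}+\min_iV(B_i).\tag{8}$$

Let $r_k=8^{-k}\operatorname{diam}F$, and write $\mathbb B(t,r)$ for a closed ball. We build nested partitions, starting with $\{F\}$ at level $0$. To split a cell $B$ of level $k$, put $R_1=B$. While $R_\ell$ is nonempty, choose $t_\ell\in R_\ell$ to maximize $V\{R_\ell\cap\mathbb B(t,r_{k+2})\}$ over $t\in R_\ell$. Make $R_\ell\cap\mathbb B(t_\ell,r_{k+1})$ a cell of level $k+1$, and remove it to obtain $R_{\ell+1}$.

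Let $A_k(x)$, $t_k(x)$ and $\ell_k(x)$ be the cell containing $x$ at level $k$, its centre and its index. The successive maxima within a cell are nonincreasing. The maximum at index $\ell_{k+1}(x)$ is at least $V\{A_{k+2}(x)\}$, because $t_{k+2}(x)$ was an available choice. So (8) yields
$$V\{A_k(x)\}\ge(r_{k+1}/2)\sqrt{\log\ell_{k+1}(x)}+V\{A_{k+2}(x)\}.$$
Summing over $k\ge0$ gives $\sum_{k\ge1}r_k\sqrt{\log\ell_k(x)}\le4V(F)$ for every $x$.

Put $q_k(x)=\sum_{j=1}^k\log\{4\ell_j(x)^2\}$, and let $t_0$ be any point of $F$. The sum of $e^{-q_k}$ over the cells of level $k$ is at most $2^{-k}$, and $|t_k(x)-t_{k-1}(x)|\le r_{k-1}$. By a union bound, for $u>0$ it holds with probability at least $1-e^{-u^2/2}$ that
$$g^T\{t_k(x)-t_{k-1}(x)\}\le r_{k-1}\{\sqrt{2q_k(x)}+u\}\qquad\text{for all }k\ge1\text{ and }x\in F.$$
Since $t_k(x)=x$ for large $k$, summing over $k$ and integrating over $u$ gives
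$$w(F)\le C\max_x\sum_{k\ge1}r_k\sqrt{\log\ell_k(x)}+Cr_0.$$
A two-leaf tree shows that $r_0\sqrt{\log2}\le V(F)$. Hence $w(F)\le CV(F)$. ∎

**Lemma 4.** *If $\pi$ is a tree target and $\mu\in\mathcal I(1)$, then $1-\operatorname{TV}(\pi,\mu)\le e^{-c\bar v}$.*

*Proof.* Put $N(A)=A^{s_A/2}$ for internal nodes and $N(x)=O_x$ for leaves. Let $\pi_{x\mid A}$ and $\bar v(A)$ be the weights and truncated value of the subtree at $A$. We show by induction that
$$H(A):=\sum_{x\in A}\sqrt{\pi_{x\mid A}\,\mu(O_x)}\le e^{-c\bar v(A)}\sqrt{\mu\{N(A)\}}.\tag{9}$$
At the root, $H$ is at least the overlap, so (9) proves the lemma. At a leaf, (9) is an equality.

Let $A$ have scale $s$ and children $B_1,\ldots,B_m$. Put $a_i=\mu\{N(B_i)\}$ and $b_i=\mu(B_i^{s/2})$, and read $0/0$ as $0$. The sets $B_i^{s/2}$ partition $N(A)$. Since $H(A)=m^{-1/2}\sum_iH(B_i)$, the induction hypothesis and the Cauchy–Schwarz inequality give
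$$H(A)\le e^{-c\min_i\bar v(B_i)}\sqrt{\mu\{N(A)\}}\,\Big(\frac1m\sum_i\frac{a_i}{b_i}\Big)^{1/2}.\tag{10}$$

Because $N(B_i)\subset B_i^{s/4}$, inequality (1) gives $a_i\le\Phi\{\Phi^{-1}(b_i)-s/4\}$. Let $q=m^{-1/2}$. If $0<b_i\le q$, concavity of $\log\Phi$ and (4) give
$$a_i/b_i\le\exp\{-sI(b_i)/(4b_i)\}\le\exp(-c_1s\sqrt{\log m})$$
for an absolute $c_1>0$. As $\sum_ib_i\le1$, the fraction of indices with $b_i>q$ is at most $q$. Therefore
$$\frac1m\sum_i\frac{a_i}{b_i}\le q+(1-q)e^{-t},\qquad t=\min\{c_1s\sqrt{\log m},\ \log(1/q)\}.$$

The logarithm of the right side is convex in $t$. It vanishes at $t=0$ and equals $\log(2q-q^2)$ at $t=\log(1/q)$. The function $q^{3/4}(2-q)$ increases on $(0,2^{-1/2}]$ and is below one at the right endpoint, so $2q-q^2\le q^{1/4}$. The average is therefore at most $e^{-t/4}$. Substituting in (10) proves (9) with $c=\min(c_1,1/2)/8$. ∎

### B.3 Proofs of Theorem 1 and Corollary 1

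*Proof of Theorem 1.* By scaling, take $L=1$. Put $h=\log W(K)$. The case of a single point is trivial, so assume $h>0$.

(i) Let $A\subset K$ be compact with diameter $\Delta$. By (2), $w(A)\le h+\Delta^2/2$. Lemma 2 then gives overlap at least $e^{-h-\Delta^2}$ for every target on $A$.

If $h\le\log(3/2)$, then $2\Phi(D/2)\le e^h$ implies $D\le5h$. Taking $A=K$ gives overlap at least $e^{-12h}$.

If $h>\log(3/2)$, put $r^2=8(h+\log6)$. Suppose $K$ contains $N$ points at mutual distances at least $r$. Integrating over their Voronoi cells and using a union bound gives $W(K)\ge N(1-Ne^{-r^2/8})$. For $N=\lfloor2e^h\rfloor+1\le3e^h$ this exceeds $e^h$, which is impossible. So at most $2e^h$ balls of radius $r$ cover $K$.

One of these balls has $\pi$-mass at least $e^{-h}/2$. Generate the conditional law of $\pi$ on that ball. The resulting overlap with $\pi$ is at least $\frac12e^{-h}e^{-h-4r^2}\ge e^{-Ch}$.

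(ii) Let $\bar V>0$ be the supremum of the truncated values of trees in $K$. By Lemma 4 it suffices to show that $h\le C\bar V$, and we may assume $\bar V<\infty$.

Put $r=\bar V^{1/2}$, and take a maximal $r$-separated subset of $K$, with $N$ points. If $N\ge2$, it forms a tree of depth one, so $\min(r\sqrt{\log N},\log N)\le\bar V$. In all cases $\log N\le\bar V$.

Let $F$ be a finite subset of $K$ inside a ball of radius $r$. Its tree from Lemma 3 has root scale at most $2r$. For all $s$ and $m$,
$$s\sqrt{\log m}\le\min(s\sqrt{\log m},\log m)+s^2/4.$$
The scales decrease geometrically along each branch, so $cw(F)\le\bar V+4r^2/3=7\bar V/3$. By (2), the part of $K$ in each of the $N$ covering balls has Wills functional at most $e^{C\bar V}$. Subadditivity gives $h\le\log N+C\bar V\le(C+1)\bar V$. ∎

*Proof of Corollary 1.* The upper bound is in Lemma 2.

Let $\pi$ be uniform on two points $x,x'\in K$ at distance $D$, and let $\mu\in\mathcal I(L)$. We claim that
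$$\operatorname{TV}(\pi,\mu)\ge\Phi(D/L)-1/2.\tag{11}$$
This is clear if either point has $\mu$-mass zero. Otherwise write the masses as $\Phi(-a)$ and $\Phi(-a')$. Inequality (1) gives $a+a'\ge D/L$. The distance equals $\Phi(a_+)+\Phi(a'_+)-1$, and (11) follows because $\Phi-1/2$ is subadditive on $[0,\infty)$. For $K=\{x,x'\}$, the right side of (11) is asymptotic to $w(K)/L$ as $L\to\infty$, so the constant one is best possible.

Under the hypothesis of the corollary, (11) gives $D/L\le4\varepsilon$, and Theorem 1(ii) gives $\log W(K/L)\le C\varepsilon$. By (2), $w(K)/L\le C\varepsilon+8\varepsilon^2\le(C+2)\varepsilon$. ∎

### B.4 Proof of Theorem 2(ii)

We construct a Borel map $\theta:K\to\mathbb R^d$ such that
$$|\theta(x)-\theta(x')|\ge|x-x'|,\qquad\|\theta(x)\|_1\le R:=C\{D+w(K)/\sqrt{\log d}\}.\tag{12}$$
This suffices. The Laplace density is proportional to $\exp(-\sqrt2\|y\|_1)$, so Lemma 1 generates $\theta_\#\pi$ with overlap at least $e^{-\sqrt2R/L}$. The inverse of $\theta$ is $1$-Lipschitz, and Kirszbraun's theorem extends it to $\mathbb R^d$ with the same constant. Composing the two maps gives an $L$-Lipschitz generator for $\pi$ with error at most $\sqrt2R/L$.

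*Nets.* Assume $D>0$, and put $m=\lfloor d^{1/3}\rfloor\ge16$. Let $n_0$ be the least integer with $2^{n_0}\ge\log m$. Let $n_1$ be the least integer $n\ge n_0$ with $2^{2^n}\ge(3\sqrt p)^p$. Take the sets $K_n$ from (6), but replace $K_{n_1}$ by a $D/\sqrt p$-net of $K$. By a volume comparison, this net needs at most $(3\sqrt p)^p$ points. For $n_0\le n\le n_1$, let $t_n(x)$ be the point of $K_n$ nearest to $x$, with ties broken in a fixed order. Let $t_{n_0-1}(x)$ be one fixed point of $K$.

*Codes.* Put $k_n=\lceil4\cdot2^n/\log m\rceil$. Then $k_n\le5\cdot2^n/\log m$ and $k_{n_0}\le10$. Among words of length $k$ on $m$ letters, at most $2^km^{k/2}$ agree with a given word in more than half of the positions. For $k=k_n$, greedy selection therefore gives at least
$$(\sqrt m/2)^{k_n}\ge m^{k_n/4}\ge2^{2^n}$$
words, any two of which agree in at most half of the positions.

Replace each letter by the corresponding basis vector of $\mathbb R^m$, and divide by $\sqrt{k_n}$. This assigns to each $t\in K_n$ a unit vector $\omega_n(t)\in\mathbb R^{mk_n}$ of $\ell_1$ norm $\sqrt{k_n}$. Distinct such vectors have inner product at most $1/2$.

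*The map.* Let $\theta(x)$ be the concatenation of the blocks
$$2|x-t_{n-1}(x)|\,\omega_n\{t_n(x)\}\qquad(n_0\le n\le n_1)$$
and a final block $x-t_{n_1}(x)$. Its dimension is
$$p+m\sum_nk_n\le Cmp\log(3p)\le Cd^{1/3}p^{4/3}.$$
This is at most $d$ when $d/p^2$ exceeds a large absolute constant, and we pad with zeros.

If $t_{n_1}(x)=t_{n_1}(x')$, the final blocks differ by $x-x'$. Otherwise let $n$ be the first index with $t_n(x)\ne t_n(x')$. Let $a,a'$ be the distances from $x,x'$ to their common point $t_{n-1}$. The $n$th blocks are at distance at least
$$2(a^2+a'^2-aa')^{1/2}\ge a+a'\ge|x-x'|.$$
This proves the first part of (12). For the second,
$$\|\theta(x)\|_1\le2\sqrt{10}\,D+\frac{2\sqrt5}{\sqrt{\log m}}\sum_{n_0<n\le n_1}2^{n/2}\operatorname{dist}(x,K_{n-1})+D.$$
The sum does not involve the replaced set $K_{n_1}$, so (6) applies. Since $\log m\asymp\log d$, this proves (12). ∎

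## C. Reduction Argument for Log-concave Latent Variables and Proof

A log-concave vector need not be a Lipschitz image of a Gaussian one, since its tails may be exponential. We therefore prove a Gaussian lower bound that needs a derivative bound only near a set of large measure. We then show that every isotropic log-concave vector has an approximate representation of this kind.

**Lemma 5.** *Let $\pi$ be a tree target for a tree of value $v$ in $K$. Let $G:\mathbb R^d\to\mathbb R^p$ be locally Lipschitz, and put $\tau=\operatorname{TV}(\pi,G_\#\gamma_d)$. Suppose that $\gamma_d(U)\ge1-\eta$ for a Borel set $U$, and that $\|\nabla G\|\le\Lambda$ almost everywhere on $U^a$. If $\tau+\eta\le1/3$, then*
$$cv\le\Lambda\tau+D\eta/a.$$

*Proof.* For a leaf $x$, put $\nu_x=\min[\pi_x,\gamma_d\{U\cap G^{-1}(O_x)\}]$. Then $\sum_x\nu_x\ge1-\tau-\eta\ge2/3$. For a node $B$ other than the root, let $s(B)$ and $m(B)$ be the scale and the number of children of its parent. Put $\nu(B)=\sum_{x\in B}\nu_x$, so that $\nu(B)\le1/m(B)\le1/2$. Define
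$$\zeta_B(y)=\min\Big[1,\Big\{2-\frac{4\operatorname{dist}(y,B)}{s(B)}\Big\}_+\Big],\qquad\chi(u)=\Big\{1-\frac{\operatorname{dist}(u,U)}a\Big\}_+.$$

The sets $\{\zeta_B>0\}$ of siblings are disjoint. If $B'$ is a proper descendant of $B$, then $\{\zeta_{B'}>0\}\subset\{\zeta_B=1\}$. Hence the shells $Z_B=\{0<\zeta_B<1\}$ are pairwise disjoint. Also, the nodes with $\zeta_B(y)>0$ form a chain, so $\sum_Bs(B)\zeta_B(y)\le2D$.

On $O_x$, the function $\zeta_B$ equals one if $x\in B$ and zero otherwise. The shells therefore have $\pi$-mass zero, and $\sum_B\gamma_d(G\in Z_B)\le\tau$. For the same reason, when $0<t<1$,
$$\nu(B)\le\gamma_d\{\chi\cdot(\zeta_B\circ G)>t\}\le1-\{2/3-\nu(B)\}\le5/6.$$
Apply (3) and (4) to $\chi\cdot(\zeta_B\circ G)$. The gradient of $\zeta_B\circ G$ vanishes almost everywhere outside $\{G\in Z_B\}$, so
$$c\,\nu(B)\sqrt{\log m(B)}\le\frac{4\Lambda}{s(B)}\gamma_d(G\in Z_B)+\int|\nabla\chi|\,(\zeta_B\circ G)\,d\gamma_d.$$

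Multiply by $s(B)$ and sum over $B$. The left side becomes
$$c\sum_x\nu_x\sum_{A\ni x}s_A\sqrt{\log m_A}\ge2cv/3.$$
The right side is at most $4\Lambda\tau+2D\int|\nabla\chi|\,d\gamma_d\le4\Lambda\tau+2D\eta/a$. ∎

**Lemma 6.** *There is an absolute $a>0$ with the following property. Let $P$ be isotropic and log-concave on $\mathbb R^d$, $d\ge2$, and let $\eta,\delta\in(0,1)$. There are a smooth $F:\mathbb R^d\to\mathbb R^d$ and a closed set $U$ such that*
$$\operatorname{TV}(F_\#\gamma_d,P)\le\delta,\qquad\gamma_d(U)\ge1-\eta,\qquad\sup_{U^a}\|\nabla F\|\le C_\eta\kappa_d\sqrt{\log d},$$
*where $C_\eta$ depends only on $\eta$.*

*Proof.* Conditioning on a large ball and restoring isotropy changes $P$ arbitrarily little in total variation. We may therefore assume that $z\sim P$ is bounded.

*The flow.* The law of $z$ given $sz+g=u$ is proportional to $\exp(su^Tx-s^2|x|^2/2)P(dx)$. Let $b(s,u)$ be its mean, and recall that $\Sigma(s,u)$ is its covariance. Then $\nabla_ub=s\Sigma$, and the Brascamp–Lieb inequality gives $\|\Sigma\|\le s^{-2}$.

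The law of $sz+g$ solves the continuity equation with velocity $b$. This field is smooth and bounded, and it is uniformly Lipschitz in $u$ on bounded time intervals. Hence the flow
$$\partial_sF_s(u)=b\{s,F_s(u)\},\qquad F_0(u)=u,$$
sends $\gamma_d$ to the law of $sz+g$.

*Slow variation of the covariance.* Let $Y$ have the conditional law above, centred at its mean. For unit vectors $\xi,\xi'$, the derivative of $\xi^T\Sigma\xi$ with respect to $u$ in direction $\xi'$ is $sE\{(\xi^TY)^2\,\xi'^TY\}$. Its absolute value is at most
$$s\{E(\xi^TY)^4\}^{1/2}(\xi'^T\Sigma\xi')^{1/2}\le M\,\xi^T\Sigma\xi.$$
Here $M$ is absolute, by the equivalence of moments of log-concave variables. Consequently
$$\|\Sigma(s,u')\|\le e^{M|u-u'|}\|\Sigma(s,u)\|.\tag{13}$$

*The set $U$.* Let $s_0^2=c_\eta/(\kappa_d^2\log d)$, with $c_\eta$ small enough that $s_0^2\le1/6$ and (7) applies on $(0,s_0]$. Define
$$U=\Big\{u:\int_0^{s_0}s\,\|\Sigma\{s,F_s(u)\}\|\,ds\le\frac13\Big\}.$$
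We have $s\|\Sigma\|\le2s+s^{-1}1\{\|\Sigma\|>2\}$. Markov's inequality and (7) give
$$\gamma_d(U^c)\le6\int_0^{s_0}s^{-1}e^{-1/(Cs^2)}\,ds,$$
which is at most $\eta$ after decreasing $c_\eta$.

*The derivative bound.* Put $a=1/(3M)$, and let $u\in U$ and $|u'-u|<a$. As long as $|F_s(u')-F_s(u)|\le1/M$, inequality (13) bounds $\|\Sigma(s,\cdot)\|$ on the segment between these points by $e\|\Sigma\{s,F_s(u)\}\|$. For $s\le s_0$, Grönwall's inequality then bounds their distance by $ae^{e/3}<1/M$. The condition therefore persists up to time $s_0$, and
$$\int_0^{s_0}s\,\|\Sigma\{s,F_s(u')\}\|\,ds\le e/3<1.$$

For later times use $s\|\Sigma\|\le1/s$. The linearized flow then satisfies $\|\nabla F_s(u')\|\le es/s_0$ for all $s\ge s_0$. Take $F=F_s/s$, so that $\|\nabla F\|\le e/s_0$ on $U^a$. Its output has the law of $z+g/s$. Since $P$ has a density, this law tends to $P$ in total variation as $s\to\infty$. ∎

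### C.1 Proof of Theorem 2(i)

Assume $D>0$ and $\operatorname{err}_P(K,L)\le\varepsilon$. Every target on $K$ then has an $L$-Lipschitz generator with error at most $\varepsilon'=6\varepsilon/5\le3/10$.

*The width term.* By Lemma 3, $K$ contains a tree with $v\ge cw(K)\ge c\varphi(0)D$. Let $\pi=\sum_x\pi_x\delta_x$, and let $f$ be a generator for $\pi$ as above. Take $F$ and $U$ from Lemma 6 with $\eta,\delta\le1/100$. Lemma 5 applied to $G=f\circ F$ gives
$$cv\le C_\eta\kappa_d\sqrt{\log d}\;L(\varepsilon'+\delta)+D\eta/a.$$
Since $D\le Cv$, a sufficiently small absolute $\eta$ makes the last term at most half of the left side. Letting $\delta\to0$ yields
$$\varepsilon L\ge\frac{c\,w(K)}{\kappa_d\sqrt{\log d}}.$$

*The diameter term.* Now let $\pi$ be uniform on two points $x,x'\in K$ at distance $D$, and let $f$ be a generator for it as above. The sets $A=f^{-1}(x)$ and $A'=f^{-1}(x')$ each have $P$-mass at least $1/5$, and they are at least $D/L$ apart. Thus $1/5\le P(A^r)\le4/5$ for $0<r\le D/L$. Integrating Cheeger's inequality over $r$ gives
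$$\varepsilon'\ge P(A^{D/L}\setminus A)\ge\Psi_PD/(5L).$$

Together, the two bounds give
$$\varepsilon L\ge c\Big\{\Psi_PD+\frac{w(K)}{\kappa_d\sqrt{\log d}}\Big\}.$$
The theorem follows from $\Psi_P\ge c$ and $\kappa_d\le2\sqrt2$. The bounds from Klartag (2023) give the version in Remark 2. ∎
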